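\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\rr}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ss}{\mathcal S}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\eqdef}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf A Whole-Trajectory Proof of Convergence for Anytime Model
Predictive Control with a Corrected Stability Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bemporad, Bernardini, and
Patrinos on anytime Model Predictive Control (MPC) with a controlled invariant
target set $\{x: f(x)\le 0\}$. Each plan is viewed as part of one infinite
trajectory that includes the past. The stability constraint then says that the
new trajectory is no worse than the old one, so recursive feasibility is the
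reflexivity of this comparison, and convergence follows from its transitivity.
The convergence claim is false with the constraint as originally printed, as we
show by a scalar example. We prove it with the missing term restored, which is
the form that the original proof uses, for arbitrary dynamics, constraints,
and feasible solutions. Convergence means $\max\{f(x(t)),0\}\to0$, as in that
proof. We also determine for which $f$ the distance to the target is
guaranteed to vanish.
\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) chooses each input by solving a constrained
optimal control problem over a finite horizon~\cite{MRRS00}. On a processor
shared with other tasks the solver may be stopped long before it reaches an
optimum. It is therefore useful to have guarantees that hold for every feasible
solution.

Such guarantees are usually obtained by making the decrease of some function a
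constraint of the problem. The function is the cost itself in the suboptimal MPC
of Scokaert, Mayne, and Rawlings~\cite{SMR99}, and an artificial Lyapunov
function in~\cite{Bem98}. Bemporad, Bernardini, and Patrinos~\cite{BBP15} use
the predicted violation of a target set. Their main
result~\cite[Theorem~2]{BBP15} asserts recursive feasibility and convergence to
that set, assuming only its controlled invariance and initial feasibility.

The proof in~\cite{BBP15} follows the classical pattern
of~\cite{SMR99,MRRS00}. It shifts the previous plan, appends an input, checks
the constraints on this candidate, computes the change of a Lyapunov function,
and passes to the limit in a descent inequality. The most economical version of
this pattern that we know ends by summing the descent inequality. It appears,
without continuity or compactness assumptions, in the recent machine-checked
treatment~\cite[Section~2 and Theorem~3]{KMST26}.

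In this paper we compare whole trajectories, from time zero to infinity. A whole
trajectory does not change when the clock advances, so nothing has to be rebuilt
or re-evaluated at the next step, and a single inequality yields both
conclusions. The two ideas behind this are known. Keeping a complete trajectory
and replacing it only by one that costs no more is the principle of
\emph{fortified rollout} for finite-horizon problems~\cite{BTW97,Ber20}. That
infinite predictions make recursive feasibility automatic is familiar from
infinite-horizon MPC~\cite{KG88,MD19}. Our observation is that the scheme
of~\cite{BBP15} is exactly a replacement rule of this kind.

One correction to the statement cannot be avoided. The stability constraint
printed in~\cite[Eq.~(4f)]{BBP15} lacks a term, and without it convergence fails
for every horizon $N\ge2$. The term is present both in the
proof~\cite[Eq.~(7)]{BBP15} and in the implementation~\cite[Eq.~(22c)]{BBP15}.
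We prove recursive feasibility for both forms of the constraint, and convergence,
in the sense used in that proof, for the corrected form. No assumption is added.

Section~\ref{sec:mpc} contains the theorem and its complete proof. The later
sections concern only the scope of the statement: Section~\ref{sec:distance}
treats convergence in Euclidean distance, and Section~\ref{sec:examples} gives
two counterexamples.

\subsection{Notation}
We write $\N=\{0,1,\ldots\}$ and $\tau_+=\max\{\tau,0\}$. A prime denotes
transposition, $H_i$ is row $i$ of a matrix $H$, and $d(x,\Ss)$ is the Euclidean
distance from $x$ to $\Ss$. Empty sums are zero and $\inf\emptyset=+\infty$.

\section{Feasibility-based MPC on Whole Trajectories}
\label{sec:mpc}
The system and its constraints are
\begin{equation}
x(t+1)=\alpha(x(t),u(t)),\qquad g(x(t),u(t))\le0,
\label{eq:system}
\end{equation}
and the target is $\Ss\eqdef\{x\in\rr^n: f(x)\le0\}$. The functions
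$\alpha:\rr^{n+m}\to\rr^n$, $g:\rr^{n+m}\to\rr$, and $f:\rr^n\to\rr$ are
arbitrary. We write $x(t)\to\Ss$ when $f(x(t))_+\to0$. This is the meaning used
in the last step of the proof in~\cite{BBP15}.

\begin{definition}
The set $\Ss$ is \emph{constrained controlled invariant} if each $x\in\Ss$ admits
an input $u$ with $g(x,u)\le0$ and $\alpha(x,u)\in\Ss$.
\end{definition}

Given a horizon $N\ge1$ and any costs $\ell_k$, the problem at time $t$ is
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min\ &\ \ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k)\\
\mathrm{s.t.}\ &\ x_0=x(t)\label{eq:init}\\
&\ x_{k+1}=\alpha(x_k,u_k),\quad 0\le k<N\\
&\ g(x_k,u_k)\le0,\quad 0\le k<N\\
&\ f(x_N)\le0\label{eq:term}\\
&\ \sum_{k=0}^{N-1}f(x_k)_+\le\phi(t-1).\label{eq:stab}
\end{align}
\end{subequations}
The controller picks \emph{any} feasible solution, with inputs $u^t_k$ and states
$x^t_k$, applies $u(t)=u^t_0$, and stores
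\begin{equation}
\phi(t)\eqdef\sum_{k=1}^{N-1}f(x^t_k)_+ .
\label{eq:phi}
\end{equation}
In place of~\eqref{eq:stab}, the constraint printed in~\cite[Eq.~(4f)]{BBP15} is
\begin{equation}
\sum_{k=1}^{N-1}f(x_k)_+\le\phi(t-1),
\label{eq:printed}
\end{equation}
which omits $f(x_0)_+$. The proof there relies on the inequality
$\phi(t)\le\phi(t-1)-f(x(t))_+$ for every feasible choice, and that inequality
is precisely~\eqref{eq:stab}. As $\phi(-1)$ is free, the two forms admit the same
initial states.

\begin{theorem}
\label{th:main}
Suppose that $\Ss$ is constrained controlled invariant and that~\eqref{eq:mpc}
has a feasible solution at $t=0$ for some $\phi(-1)\in\rr$. Then, whichever
feasible solutions are picked, \eqref{eq:mpc} is feasible for all $t\in\N$ and
\begin{equation}
\sum_{t=0}^{\infty}f(x(t))_+\le\phi(-1).
\label{eq:bound}
\end{equation}
In particular, $x(t)\to\Ss$.
\end{theorem}

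\begin{IEEEproof}
Call a \emph{run} an infinite trajectory of~\eqref{eq:system}, with states
$z(0),z(1),\ldots$, and let $E(z)\eqdef\sum_{s\ge0}f(z(s))_+$. Let $\ZZ_t$ be
the set of runs that follow the closed loop up to $x(t)$ and stay in $\Ss$ from
time $t+N$ on. By invariance, a plan that ends in $\Ss$ can be continued there
forever. So the plans satisfying~\eqref{eq:init}--\eqref{eq:term} are exactly
the restrictions to $[t,t+N]$ of the runs $z\in\ZZ_t$. Let $z^t\in\ZZ_t$ extend
the plan picked at time $t$.

Let $t\ge1$. The previous run $z^{t-1}$ reaches $x(t)$ at time $t$, so it still
belongs to $\ZZ_t$. Since $f_+$ vanishes on $\Ss$, the two sides
of~\eqref{eq:stab} are the sums of the terms $s\ge t$ of $E(z)$ and of
$E(z^{t-1})$. The earlier terms agree, so~\eqref{eq:stab} is equivalent to
\begin{equation}
E(z)\le E(z^{t-1}).
\label{eq:key}
\end{equation}
This holds for $z=z^{t-1}$, which gives feasibility by induction. It also holds
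for the chosen run $z=z^t$, whence
\[
\sum_{s=0}^{t}f(x(s))_+\le E(z^t)\le\cdots\le E(z^0)\le\phi(-1),
\]
the last inequality being~\eqref{eq:stab} at time $0$.
\end{IEEEproof}

Note that the same reading turns the printed constraint~\eqref{eq:printed} into
\[
E(z)\le E(z^{t-1})+f(x(t))_+ .
\]
This too holds for $z=z^{t-1}$, so the recursive feasibility claim
of~\cite{BBP15} is proved exactly as printed. However, $E$ may now grow at each
step spent outside $\Ss$, which is what happens in Section~\ref{sec:stall}.

The classical proof is itself short, and what is saved here is separate steps
more than lines. The construction of a candidate, the check of its constraints,
and the evaluation of its cost~\cite[Eq.~(6)]{BBP15} reduce to
$z^{t-1}\in\ZZ_t$ and $E(z^{t-1})\le E(z^{t-1})$. (Restricted to the new window,
$z^{t-1}$ is of course the usual shifted plan.) No limit of $\phi$, telescoping
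sum, or subsequence is needed either, because the sum to be bounded is an
initial part of $E(z^t)$.

The horizon matters only in that the deadline $t+N$ never moves backward. The
proof therefore applies unchanged to varying horizons $N_t\ge1$ with
$N_t\ge N_{t-1}-1$, used in both~\eqref{eq:mpc} and~\eqref{eq:phi}. A step with
no time for optimization is the choice $z^t=z^{t-1}$.

\section{Convergence in Distance to the Set}
\label{sec:distance}
Whether Theorem~\ref{th:main} also gives $d(x(t),\Ss)\to0$ depends on the function
chosen to describe $\Ss$.

\begin{proposition}
\label{prop:distance}
Fix $f$ with $\Ss\neq\emptyset$. Then $d(x(t),\Ss)\to0$ for all systems, horizons,
and closed loops covered by Theorem~\ref{th:main} if and only if
\begin{equation}
\inf\{f(x):\ d(x,\Ss)\ge\varepsilon\}>0\quad\text{for all }\varepsilon>0.
\label{eq:sep}
\end{equation}
If~\eqref{eq:sep} fails, there is a counterexample with linear dynamics, $g=0$,
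and $N=3$.
\end{proposition}

\begin{IEEEproof}
Under~\eqref{eq:sep}, $f(x(t))_+\to0$ forces $d(x(t),\Ss)<\varepsilon$ for all
large $t$.

Suppose that~\eqref{eq:sep} fails for some $\varepsilon$. As $f>0$ outside $\Ss$,
there are points $\xi_0,\xi_1,\ldots$ with $d(\xi_t,\Ss)\ge\varepsilon$ and
$0<f(\xi_{t+1})\le f(\xi_t)/2$. Take $m=n$, $\alpha(x,u)=u$, and $g=0$, so that
$\Ss$ is constrained controlled invariant. Let $N=3$, $p\in\Ss$, $x(0)=\xi_0$,
and $\phi(-1)=2f(\xi_0)$. If $x(t)=\xi_t$ and $\phi(t-1)=2f(\xi_t)$, the inputs
$(\xi_{t+1},\xi_{t+1},p)$ are feasible, because
\[
f(\xi_t)+2f(\xi_{t+1})\le2f(\xi_t).
\]
They give $x(t+1)=\xi_{t+1}$ and $\phi(t)=2f(\xi_{t+1})$. By induction this closed
loop has $d(x(t),\Ss)\ge\varepsilon$ for all $t$.
\end{IEEEproof}

Both families of terminal sets in~\cite[Section~IV]{BBP15} satisfy the stronger
property
\begin{equation}
d(x,\Ss)\le c\,f(x)_+\quad\text{for all }x\in\rr^n
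\label{eq:error}
\end{equation}
with a constant $c>0$, as we now check. For them~\eqref{eq:bound} yields
$\sum_{t\ge0} d(x(t),\Ss)\le c\,\phi(-1)$.

\subsection{Ellipsoidal sets}
Let $f(x)=(x-x_r)'P(x-x_r)-\rho$, where $\rho>0$ and $P=P'$ has smallest
eigenvalue $\lambda>0$. For $x\notin\Ss$ put $\sigma=\sqrt{f(x)+\rho}>\sqrt\rho$.
The point $x_r+(\sqrt\rho/\sigma)(x-x_r)$ lies in $\Ss$, and
$\|x-x_r\|_2\le\sigma/\sqrt\lambda$. Therefore
\[
d(x,\Ss)\le\frac{\sigma-\sqrt\rho}{\sqrt\lambda}
=\frac{f(x)}{(\sigma+\sqrt\rho)\sqrt\lambda}
\le\frac{f(x)}{2\sqrt{\rho\lambda}} .
\]

\subsection{Polyhedral sets}
Let $f(x)=\max_i\{H_i(x-x_r)-K_i\}$, with $\Ss\neq\emptyset$. Hoffman's
theorem~\cite{Hof52} states that for a nonempty polyhedron $\{y: Hy\le K\}$ there
is $c>0$ such that every $y$ lies within distance $c\max_i(H_iy-K_i)_+$ of it.
With $y=x-x_r$ this is~\eqref{eq:error}.

\section{Counterexamples}
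\label{sec:examples}

\subsection{The printed constraint}
\label{sec:stall}
Take $n=m=1$, any $N\ge2$, and
\[
\alpha(x,u)=u,\qquad g(x,u)=|u|-2,\qquad f(x)=|x|-1 .
\]
The input $u=0$ shows that $\Ss=[-1,1]$ is constrained controlled invariant.
Use~\eqref{eq:printed} instead of~\eqref{eq:stab}, and start from $x(0)=2$ and
$\phi(-1)=N-1$. The plan
\[
u_0=\cdots=u_{N-2}=2,\qquad u_{N-1}=1
\]
has $x_1=\cdots=x_{N-1}=2$ and $x_N=1$, and satisfies~\eqref{eq:printed} with
equality. It leads to $x(1)=2$ and $\phi(0)=N-1$, so it can be picked again at
every step. Then
\[
f(x(t))=d(x(t),\Ss)=1\quad\text{for all }t\in\N .
\]
The convergence claim of~\cite[Theorem~2]{BBP15} is thus false as printed. Exact
optimization does not restore it: for $\ell_N=0$ and $\ell_k(x,u)=(u-2)^2$,
$k<N$, this plan is the unique minimizer at every step.

\subsection{A convex function without convergence in distance}
On $\rr^2$ let $f(a,b)=\sqrt{a^2+b^2}-a$. This function is convex and
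$\Ss=\{(a,0):a\ge0\}$. For $a>0$ the point $(a,1)$ is at distance $1$ from $\Ss$,
while $f(a,1)\le1/(2a)$, so~\eqref{eq:sep} fails. By
Proposition~\ref{prop:distance}, the conclusion $f(x(t))_+\to0$ of
Theorem~\ref{th:main} cannot be replaced by $d(x(t),\Ss)\to0$, even for linear
$\alpha$ and convex $f$ and $g$.

\section{Conclusions}
With its missing term restored, the stability constraint of~\cite{BBP15} allows a
whole trajectory to be replaced only by one whose total violation of the target
is no larger. For a controlled invariant target and a feasible start, this one
comparison gives recursive feasibility and the summability of $f(x(t))_+$.
Without that term feasibility persists but convergence can fail. With it,
convergence in distance is guaranteed for all systems exactly when $f$
satisfies~\eqref{eq:sep}, as the ellipsoidal and polyhedral choices
of~\cite{BBP15} do.

\end{document}
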